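# ALPHABET OFFSETS AND THE MAXIMAL ERROR OF HIGHER ORDER SIGMA-DELTA QUANTIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how the maximal error of standard $K$th-order sigma-delta quantization depends on the position of a uniform alphabet $\gamma+\mathbb Z$. The frames consist of $N$ regular samples of a $K$th-order zero-terminated frame path, and the reconstruction is canonical. With zero initial state, the known bound $N^{-K}$ is sharp for rational $\gamma$. If the path is analytic, then every irrational $\gamma$ gives $o(N^{-K})$, and almost every $\gamma$ gains a power of $N$. For zero-terminated harmonic frames of dimension $d\ge 2K^3+3$, the exact exponent is $K+K/(K+2\lceil d/2\rceil)$ for almost every $\gamma$, and no offset or initial state does better. For $K\ge2$ we also construct, in every dimension, a path for which a random offset and initial state make the maximal error $O(N^{-K-1/2+1/K})$ in root mean square.

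## 1. INTRODUCTION

Sigma-delta quantization replaces the frame coefficients of a vector by elements of a finite alphabet, in such a way that most of the rounding error cancels in the reconstruction. For finite frames, boundary terms obstruct this cancellation. Bodmann, Paulsen and Abdulbaki [BPA07] removed them by sampling a path that ends smoothly in the zero vector. They proved that the standard $K$th-order algorithm then has maximal error $O(N^{-K})$, where $N$ is the number of samples and the maximum is taken over a ball of inputs. Their bound depends on the scalar quantizer only through its accuracy.

We ask whether the same is true of the actual error. *If the levels of a uniform quantizer are all shifted by the same amount, can the order of convergence change?* It can, and the mid-tread and mid-riser quantizers are among the worst choices.

For the standard algorithm of fixed order with linear reconstruction, we know of no earlier bound that improves on $N^{-K}$ uniformly in the input. Lower bounds for first-order mid-tread quantizers appear in [BP07]. Sobolev duals [BLPY10] extend the rate $N^{-K}$ to unterminated paths. The much faster rates in [KSW12, CG16] require an order that grows with $N$, or a different feedback filter and dual frame. Random dither is studied in [BL08].

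The closest earlier results concern first order and a fixed signal. Güntürk [Gün04] used discrepancy and exponential sums to improve pointwise estimates for bandlimited functions. Benedetto, Powell and Yılmaz [BPY06] adapted this method to obtain $N^{-5/4}\log N$ for even-dimensional harmonic frames, with a constant depending on the vector. We use the same reduction to exponential sums. It is also classical that an irrational constant input [HKB92] or initial condition [KK04] equidistributes the state of a modulator. The difficulty here is that the input is chosen after the offset, and may be tuned to undo its effect.

Let $\mathcal E_N(\gamma)$ be the maximal error for the alphabet $\gamma+\mathbb Z$ and zero initial state. For every analytic $K$th-order zero-terminated path, we show that $N^K\mathcal E_N(\gamma)\to0$ if and only if $\gamma$ is irrational. Our main result concerns the $K$th-order zero-terminating projection of the harmonic path. If the projected frames have dimension $d\ge2K^3+3$, then
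$$
\lim_{N\to\infty}\frac{\log (1/\mathcal E_N(\gamma))}{\log N}=
\begin{cases}
K,&\gamma\text{ rational},\\[2pt]
K+\dfrac{K}{K+2\lceil d/2\rceil},&\gamma\text{ of Roth type}.
\end{cases}
$$
The second case includes $\gamma=\sqrt2$ and almost every real number, and its exponent is the largest possible over all offsets and initial states. The extremal inputs have coefficients that stay very nearly constant for a long time. Flat boundary points play a similar role in lattice point problems [Ran66].

For a different path, with $K\geq2$ and random offset and initial state, we come within $1/K$ of the exponent $K+\frac12$ predicted by white noise, simultaneously for all inputs. Unlike the bound of [BPA07], these improvements assume an exactly uniform quantizer, and we do not track how the constants depend on $d$ and $K$.

Section 2 expresses the error through a sawtooth sum. Section 3 compares rational and irrational offsets. Section 4 proves the power saving and determines the exponent for harmonic frames. Section 5 treats random offsets and initial states.

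## 2. SIGMA-DELTA ENCODING WITH AN OFFSET ALPHABET

Fix $K\ge1$ and normalize the step size to one. We write $e(t)=e^{2\pi it}$ and $\Delta\theta_j=\theta_j-\theta_{j-1}$. Let $\psi$ be the $1$-periodic function with $\psi(t)=t$ on $(-\frac12,\frac12]$.

### 2.1. Encoding of sequences.

**Definition 2.1.** The **uniform quantizer with offset $\gamma$** is $Q_\gamma(y)=y-\psi(y-\gamma)$. Given an input $\{y_j\}_{j\ge1}$ and an **initial state** $\mathbf u=(u_0,\dots,u_{1-K})\in(-\frac12,\frac12]^K$, the **standard $K$th-order algorithm** is
$$
v_j=y_j-\sum_{i=1}^K(-1)^i\binom Ki u_{j-i},\qquad q_j=Q_\gamma(v_j),\qquad u_j=v_j-q_j .
$$

This is the algorithm of [BPA07, Definition 3.1], with $u_j^{(l)}=\Delta^{K-l}u_j$. It satisfies
$$
q_j\in\gamma+\mathbb Z,\qquad u_j\in(-\tfrac12,\tfrac12],\qquad \Delta^Ku_j=y_j-q_j .
$$
In particular, inputs with a given bound use only a fixed finite set of levels. The offsets $0$ and $\frac12$ give the mid-tread and mid-riser quantizers.

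**Lemma 2.2.** *Let $P$ be the polynomial with $\Delta^KP=\alpha$ that agrees with a sequence $\theta$ at $n-K+1,\dots,n$. If $|\Delta^K\theta_i-\alpha|\le\tau$ for $\min(j,n)<i\le\max(j,n)$, then $|\theta_j-P(j)|\le\tau|j-n|^K$.*

*Proof.* Sum $\Delta^K(\theta-P)$ a total of $K$ times, starting from the $K$ consecutive zeros of $\theta-P$. $\square$

### 2.2. Encoding of vectors.

Let $\mathcal H$ be a real Hilbert space of dimension $d\geq1$. As in [BPA07], a continuous map $f:[0,1]\to\mathcal H$ is a **frame path** if there are $C>0$ and an infinite set $\mathbb U\subset\mathbb N$ such that the vectors $f_j=f(j/N)$ satisfy
$$
x=\frac1{CN}\sum_{j=1}^N\langle x,f_j\rangle f_j\qquad(x\in\mathcal H,\ N\in\mathbb U).
$$
It is **$K$th-order zero-terminated** if $f^{(K-1)}$ is absolutely continuous and $f(1)=\dots=f^{(K-1)}(1)=0$. All our paths have this property. If the same derivatives also vanish at $0$, we call the path **terminated at both ends**. Its **coordinate functions** are $g_x(t)=\langle x,f(t)\rangle$.

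**Definition 2.3.** Fix $R>0$. For $x\in\mathcal H$, apply the algorithm to $y_j=g_x(j/N)$ and put $\tilde x=\frac1{CN}\sum_{j=1}^Nq_jf_j$. The **maximal error** is
$$
\mathcal E_N(\gamma,\mathbf u)=\sup_{\|x\|\le R}\|x-\tilde x\|,\qquad \mathcal E_N(\gamma)=\mathcal E_N(\gamma,0).
$$

Throughout, $N\in\mathbb U$ is large and $\varepsilon>0$ is arbitrarily small. Constants in $O(\cdot)$ and $\ll$ may depend on $f,K,R,\varepsilon$, and on $\gamma$ when it is fixed. They never depend on $N$, $x$ or $\mathbf u$.

Define vectors $\Phi_j$ by $\Phi_j=0$ for $j\le0$ and $\Delta^K\Phi_j=f_j$ for $1\le j\le N$, so that $\|\Phi_j\|\ll N^K$. Let $p$ be the polynomial with $\Delta^Kp=-\gamma$ and $p(j)=u_j$ for $1-K\le j\le0$. Set
$$
\phi_j(x)=p(j)+\langle x,\Phi_j\rangle,\qquad S_n(x)=\sum_{j=1}^n\psi(\phi_j(x)).
$$
Thus $\Delta^K\phi_j=g_x(j/N)-\gamma$. Finally, put $f_j=0$ outside $1\le j\le N$, and let $w_j=\sum_{i=0}^K(-1)^i\binom Kif_{j+i}$.

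**Proposition 2.4.** *We have $u_j=\psi(\phi_j(x))$ and*
$$
x-\tilde x=\frac1{CN}\sum_{j=1-K}^Nu_jw_j. \tag{2.1}
$$
*Suppose that $f^{(K)}$ is piecewise Lipschitz, and that either $\mathbf u=0$ or $f$ is terminated at both ends. Then*
$$
x-\tilde x=\frac{(-1)^K}{CN^{K+1}}\sum_{j=1}^N\psi(\phi_j(x))f^{(K)}(j/N)+O(N^{-K-1}). \tag{2.2}
$$
*Moreover, there are $c_n\ge0$, depending only on $f$ and $N$, such that $\sum_n c_n\ll1$ and*
$$
\|x-\tilde x\|\ll N^{-K-1}\Big(1+\sum_{n=1}^Nc_n|S_n(x)|\Big). \tag{2.3}
$$

*Proof.* The sequence $\phi-u$ starts with $K$ zeros, and $\Delta^K(\phi-u)_j=q_j-\gamma$ is an integer. Hence $\phi_j-u_j\in\mathbb Z$, which proves the first claim. Summation by parts gives (2.1).

Extend $f$ by zero. For $j\ge1$, termination gives
$$
(-N)^Kw_j=\int_{[0,1]^K}f^{(K)}\Big(\frac{j+s_1+\dots+s_K}N\Big)\,ds. \tag{2.4}
$$
This also holds for $j\le0$ if $f$ is terminated at both ends. Under the Lipschitz assumption, the integral is bounded, and it equals $f^{(K)}(j/N)+O(1/N)$ for all but $O(1)$ indices. This proves (2.2). Since $f^{(K)}$ has bounded variation, another summation by parts gives (2.3). $\square$

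### 2.3. Estimates for exponential sums.

We use the following published results.

**(E1)** *The Erdős–Turán and Koksma inequalities* [KN74]. For real $\theta_j$ and every integer $H\ge1$,
$$
\Big|\sum_{j=1}^n\psi(\theta_j)\Big|\ll\frac nH+\sum_{h=1}^H\frac1h\Big|\sum_{j=1}^ne(h\theta_j)\Big|.
$$

**(E2)** *Weyl sums.* Let $P$ be a real polynomial of degree $K$ with leading coefficient $\alpha$. For fixed irrational $\alpha$, Weyl–van der Corput differencing [KN74] gives $\sum_{j=1}^Le(P(j))=o(L)$, uniformly in the other coefficients. If $K\ge2$ and $|\alpha-a/b|\le b^{-2}$ with $a,b$ coprime, then
$$
\sum_{j=1}^Le(P(j))\ll L^{1+\varepsilon}\big(b^{-1}+L^{-1}+bL^{-K}\big)^{1/(K(K-1))}.
$$
This is Weyl's inequality for $K=2$, and [Bou17, Theorem 5] for $K\ge3$.

**(E3)** *The derivative test.* Let $\nu\ge2$, and let $\varphi$ be a real $C^\nu$ function with $0<\lambda\le|\varphi^{(\nu)}|\le2\lambda$ on an interval $I$ of length $n\ge1$. Then
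$$
\sum_{j\in I}e(\varphi(j))\ll n^{1+\varepsilon}\Big(\lambda^{\frac1{\nu(\nu-1)}}+n^{-\frac1{\nu(\nu-1)}}+(n^\nu\lambda)^{-\frac2{\nu^2(\nu-1)}}\Big).
$$
This is van der Corput's estimate for $\nu=2$, and [HB17, Theorem 1] for $\nu\ge3$.

**(E4)** *Vinogradov's mean value theorem* [BDG16]. If $2s=K(K+1)$, the system $\sum_{i=1}^s(j_i^l-j_{s+i}^l)=0$, $1\le l\le K$, has $O(N^{s+\varepsilon})$ solutions in $\{1,\dots,N\}^{2s}$.

## 3. RATIONAL AND IRRATIONAL OFFSETS

**Theorem 3.1.** *Let $f$ be a $K$th-order zero-terminated frame path.*

*(a) If $\gamma$ is rational, then $N^{-K}\ll\mathcal E_N(\gamma)\ll N^{-K}$.*

*(b) Suppose that $\{t:g_x(t)=c\}$ has measure zero for every $x$ and every $c\ne0$. If $\gamma$ is irrational, then $\mathcal E_N(\gamma)=o(N^{-K})$.*

*Proof.* (a) The upper bound is [BPA07, Corollary 4.12]. Let $\gamma$ have denominator $b$. Since $p(j)=-\gamma\binom{j+K-1}K$, each $p(j)$ either lies in $\frac12+\mathbb Z$ or has distance at least $1/(2b)$ from that set.

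Fix a unit vector $\xi$, and choose $c>0$ with $cN^{-K}\|\Phi_j\|<1/(2b)$ for all $j\le N$. On the segment $x=s\xi$, $0<s<cN^{-K}$, the integers $\phi_j(x)-\psi(\phi_j(x))$ do not depend on $s$. Neither do the outputs $q_j=\gamma+\Delta^K(\phi-u)_j$. The whole segment has the same reconstruction, so $\mathcal E_N(\gamma)\ge cN^{-K}/2$.

(b) By compactness, it suffices to consider inputs $x_N$ converging to some $x$ along a sequence of values of $N$. Put
$$
U_N(t)=\psi(\phi_{\lceil Nt\rceil}(x_N)),\qquad W_N(t)=(-N)^Kw_{\lceil Nt\rceil}.
$$
By (2.1), $CN^K(x_N-\tilde x_N)=(-1)^K\int_0^1U_NW_N$. The averaging operators in (2.4) are contractions on $L^1$ and converge to the identity on continuous functions. Hence $W_N\to f^{(K)}$ in $L^1$. Since $|U_N|\le\frac12$ and step functions are dense in $L^1$, it remains to show that $\int_0^sU_N\to0$ for each $s<1$.

As $0\notin\gamma+\mathbb Q$, the hypothesis implies that $\alpha=g_x(t)-\gamma$ is irrational for almost every $t$. Fix such a $t\in(0,s)$ and an integer $L$, and put
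$$
A_{N,L}(t)=\frac1L\sum_{i=1}^LU_N(t+i/N).
$$
On the $L$ indices involved, $\Delta^K\phi_j(x_N)\to\alpha$. By Lemma 2.2, the sequence $\phi_j(x_N)$ differs there by $o(1)$ from a polynomial with leading coefficient $\alpha/K!$. Now (E1) and (E2) give
$$
\lim_{L\to\infty}\limsup_{N\to\infty}|A_{N,L}(t)|=0.
$$
Since $\int_0^sU_N=\int_0^sA_{N,L}+O(L/N)$, Fatou's lemma and bounded convergence finish the proof. $\square$

*Remark 3.2.* For analytic paths, termination implies the hypothesis in (b). Indeed, if $g_x=c$ on a set of positive measure, then $c=g_x(1)=0$.

## 4. FRAME PATHS OF FINITE FLATNESS

We call $f$ **piecewise analytic** if $[0,1]$ is a finite union of closed intervals, the *pieces*, on each of which $f$ agrees with a function analytic near that interval. The next definition limits how long a coordinate function can stay close to a nonzero constant.

**Definition 4.1.** A piecewise analytic path has **flatness at most $m$** if there is a constant $B$ such that
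$$
|J|^{m-1}\sup_J|g_x|\le B\sup_J|g_x'|
$$
for every $x$ and every interval $J$ contained in a piece.

The condition remains true when $m$ is increased.

### 4.1. Examples of paths of finite flatness.

**Lemma 4.2.** *Let $V$ be a finite-dimensional normed space of real functions analytic near a compact interval $\Pi\subset[0,1]$. There is an integer $m$ such that no nonzero $v\in V$ has a zero of order at least $m$ in $\Pi$. For any such $m$,*
$$
\sup_J|v|\gg|J|^{m-1}\|v\|
$$
*for all $v\in V$ and all intervals $J\subset\Pi$. Also, the number of zeros in $\Pi$ of a nonzero $v\in V$ is uniformly bounded.*

*Proof.* The compact sets $\{(v,t):\|v\|=1,\ v^{(l)}(t)=0\text{ for }l<m\}$ decrease to the empty set, so one of them is empty. For such an $m$, compactness gives $\max_{l<m}|v^{(l)}(t)|\gg\|v\|$ on $\Pi$.

The Taylor polynomial of degree $m-1$ at an endpoint of $J$ therefore has supremum $\gg|J|^{m-1}\|v\|$ on $J$. The remainder is $O(|J|^m\|v\|)$. This proves the estimate for short intervals, and hence for all intervals.

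Finally, on each interval of a sufficiently small fixed length, some $v^{(l)}$ with $l<m$ has no zero. Rolle's theorem then bounds the number of zeros of $v$. $\square$

*Example 4.3 (Analytic Paths).* If $f$ is analytic, then $x\mapsto g_x'$ is injective, because $g_x(1)=0$ and the path spans $\mathcal H$. Lemma 4.2 shows that $f$ has finite flatness.

*Example 4.4 (The Modulated Basis Repetition).* Let $\mathbf e_1,\dots,\mathbf e_d$ be an orthonormal basis. The second-order zero-terminated path of [BPA07, Example 4.2] is $f(t)=(1-\cos2\pi dt)\mathbf e_i$ on $[\frac{i-1}d,\frac id]$. It has flatness at most $2$, since the sine has simple zeros.

*Example 4.5 (The Harmonic Frames).* Let $D=d+K$ and $k=\lfloor D/2\rfloor$. The coordinate functions of the harmonic path in $\mathbb R^D$ are the real $1$-periodic trigonometric polynomials of degree at most $k$, with mean zero required when $D$ is even. The $K$th-order zero-terminating projection [BPA07, Definition 4.3] retains those that vanish to order at least $K$ at $0$. They form a space $V$ of dimension $d$.

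We call the result the **terminated harmonic path of dimension $d$**. It is terminated at both ends, and $\mathbb U$ contains every $N>D$.

**Proposition 4.6.** *Let $m=2\lceil d/2\rceil$. The terminated harmonic path has flatness at most $m$. Moreover, there are $t_0\in(0,1)$ and $g_*\in V$ with*
$$
g_*(t)=1+O(|t-t_0|^m).
$$

*Proof.* Trigonometric polynomials of degree at most $k$ are the homogeneous forms of degree $2k$ in $\cos\pi t$ and $\sin\pi t$. A zero at $t_1$ corresponds to a factor $\sin\pi(t-t_1)$.

For nonzero $g=g_x\in V$, write $g'=\sin^{K-1}(\pi t)\,v$. Suppose that $v$ has a zero of order at least $m$ at some $t_1\in[0,1]$. Then
$$
g'(t)=\sin^{K-1}(\pi t)\sin^m(\pi(t-t_1))\,r(t),
$$
where $r$ is a form of degree $2k-K+1-m\le1$. If this degree is zero, then $K-1$ is even and $g'$ has constant sign, contrary to periodicity. If it is one, then $D$ is even and $g'$ changes sign at most once in $(0,1)$. Since $g(0)=g(1)=0$, the function $g$ then has constant sign, contrary to its zero mean. Thus $v$ has no such zero.

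Given $J$, let $\rho=\sup_J\sin\pi t$. By concavity, $\sin\pi t\ge\rho/3$ on the middle third of $J$. Applying Lemma 4.2 to $v$ there gives
$$
\sup_J|g'|\gg\rho^{K-1}|J|^{m-1}\|x\|.
$$
Since $\sup_J|g|\ll\rho^K\|x\|$, the flatness is at most $m$.

Next we find $t_0\in(0,1)$ and a nonzero $g\in V$ whose derivative vanishes to order at least $m-1$ at $t_0$. If $d$ is even, this imposes $d-1$ linear conditions, so any $t_0$ works. If $d$ and $D$ are odd, take $t_0=\frac12$, $g(0)=0$ and $g'=\sin^{K-1}(\pi t)\cos^d(\pi t)$.

If $d$ is odd and $D$ is even, then $K$ is odd. For $t_0\in[0,\frac12]$, put $g(0)=0$ and
$$
g'(t)=\sin^{K-1}(\pi t)\sin^d(\pi(t-t_0))\big[\cos\pi(t-t_0)+\theta\sin\pi(t-t_0)\big].
$$
The coefficient of $\theta$ has positive integral. Hence a unique $\theta$, continuous in $t_0$, makes $g$ periodic. At both $t_0=0$ and $t_0=\frac12$ we have $\theta=0$. In the first case $g\ge0$, and in the second $g\le0$. Some $t_0\in(0,\frac12)$ therefore gives mean zero, and then $g\in V$.

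In each case $g(t_0)\ne0$. Otherwise $g$ would be divisible by $\sin^K(\pi t)\sin^m(\pi(t-t_0))$, a form of degree $K+m\ge D\ge2k$. This would force $D$ and $K$ to be even and $g$ to have constant sign, contrary to its zero mean. Take $g_*=g/g(t_0)$. $\square$

### 4.2. Upper bounds for the maximal error.

**Definition 4.7.** A number $\gamma$ is of **Roth type** if $\operatorname{dist}(n\gamma,\mathbb Z)\gg n^{-1-\varepsilon}$ for all $n\in\mathbb N$, for every $\varepsilon>0$.

Almost every real number, and every algebraic irrational, is of Roth type. For the rest of this section, let $m\ge2K^3+3$ and $\beta=K/(K+m)$. Then
$$
(2K^2+1)\beta<1,\qquad4K\beta<1,\qquad m\beta=K(1-\beta). \tag{4.1}
$$
Put $\kappa_1=K(K+1)^2/2$ and $\kappa_2=K^3+K+2$. We have
$$
K+m-\kappa_1-\kappa_2\ge\tfrac12(K-2)(K-1)(K+1)\ge0. \tag{4.2}
$$

There are two sources of cancellation. The offset acts where the input is small, and the derivative test acts where the input varies. Finite flatness ensures that one of them applies on every sufficiently long interval.

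**Lemma 4.8.** *Let $\gamma$ be of Roth type. If $|g_x(j/N)|\le\tau$ on a set $I\subset\{1,\dots,N\}$ of $n$ consecutive indices, then*
$$
\sum_{j\in I}\psi(\phi_j(x))\ll N^\varepsilon\big(n\tau^{1/\kappa_2}+N^{1-\beta}\big).
$$

*Proof.* We may assume $\tau\le1$. Set
$$
H=\lfloor\min(\tau^{-1/\kappa_2},N^\beta)\rfloor,\qquad L=H^{K^2+1}.
$$
By (4.1), $L\le N^{1-\beta}$. Divide $I$ into blocks of length $L$ and a shorter remainder. On each block, Lemma 2.2 supplies a polynomial $P$ with leading coefficient $-\gamma/K!$ such that $|\phi_j-P(j)|\le\tau L^K\le H^{-2}$.

Let $1\le h\le H$. If $K\ge2$, Dirichlet's theorem gives coprime $a,b$ with $1\le b\le L$ and $|bh\gamma/K!-a|\le1/L$. The Roth condition implies $bh\gg L^{1-\varepsilon}$. By (E2), the sum over the block satisfies
$$
\sum_je(hP(j))\ll L^{1+\varepsilon}(h/L)^{1/K^2}\le L^{1+\varepsilon}/H.
$$
For $K=1$ the same bound holds, since the geometric sum is $O(h^{1+\varepsilon})$ and $L=H^2$.

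Replacing $P(j)$ by $\phi_j$ changes the sum by $O(L/H)$. By (E1), each block contributes $O(L^{1+\varepsilon}/H)$ to the sawtooth sum. Adding the blocks and the remainder proves the lemma. $\square$

**Theorem 4.9.** *Let $f$ be a piecewise analytic, $K$th-order zero-terminated frame path of flatness at most $m$, where $m\ge2K^3+3$. If $\gamma$ is of Roth type, then*
$$
\mathcal E_N(\gamma)\ll N^{-K-\frac K{K+m}+\varepsilon}.
$$
*If $f$ is terminated at both ends, the same bound holds for every initial state.*

*Proof.* By (2.3), it suffices to bound by $O(N^{1-\beta+\varepsilon})$ the sum of $\psi(\phi_j)$ over those $j$ with $j/N$ in any given subinterval of a piece $\Pi$. Let $g$ be the analytic continuation of $g_x$ from $\Pi$.

*Step 1: a smooth phase.* Write $(z/(1-e^{-z}))^K=\sum_la_lz^l$, and define
$$
\tilde g=\sum_{l=0}^Ka_lN^{-l}g^{(l)},\qquad 
\mathcal Mv(t)=\int_{[0,1]^K}v\Big(t-\frac{s_1+\dots+s_K}N\Big)\,ds.
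$$
The Taylor expansion of $\mathcal M$ in powers of $N^{-1}\frac d{dt}$ has symbol $((1-e^{-z})/z)^K$. Consequently, on $\Pi$,
$$
\mathcal M\tilde g=g+O(N^{-K-1}),\qquad \mathcal M\tilde g'=g'+O(N^{-K-1}). \tag{4.3}
$$
Choose $\varphi$ with $\varphi^{(K)}(y)=\tilde g(y/N)-\gamma$ that agrees with $\phi$ at the $K$ indices preceding the first sample in $\Pi$. Then $\Delta^K\varphi(j)=\mathcal M\tilde g(j/N)-\gamma$. Lemma 2.2, applied to $\varphi(j)-\phi_j$, gives
$$
\varphi(j)=\phi_j+O(1/N)\qquad(j/N\in\Pi). \tag{4.4}
$$

*Step 2: decomposition.* The function $\tilde g''$ lies in a finite-dimensional space of analytic functions that is independent of $N$ and $x$. By Lemma 4.2, the bounded function $\tilde g'$ has $O(1)$ intervals of monotonicity. Every subinterval of $\Pi$ therefore splits into $O(\log N)$ intervals $J$, each of one of two types:

1. $\sigma\le|\tilde g'|\le2\sigma$ on $J$, where $N^{-K}\le\sigma\ll1$;
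2. $|\tilde g'|\le\sigma$ on $J$, where $\sigma=N^{-K}$.

Put $S_J=\sum_{j/N\in J}\psi(\phi_j)$. If $|J|\le2N^{-\beta}$, the trivial bound for $S_J$ suffices. Otherwise remove from $J$ its initial segment of length $K/N$, which changes $S_J$ by $O(1)$. By (4.3), we now have $|g'|\ll\sigma$ on $J$. Set
$$
s=|J|\ge N^{-\beta},\qquad\tau=\sup_J|g|,\qquad T=s^{K+1}\sigma N^K.
$$
Flatness gives $s^{m-1}\tau\ll\sigma$, that is,
$$
s^{K+m}\tau/T\ll N^{-K}. \tag{4.5}
$$

*Step 3: the derivative test.* We claim that
$$
S_J\ll N^{1+\varepsilon}\big(N^{-\beta}+sT^{-1/\kappa_1}\big). \tag{4.6}
$$
For the second type of interval this is trivial, since $T\le1$.

For the first type, let $1\le h\le H=\lfloor N^\beta\rfloor$. Apply (E3) to $h\varphi$, with $\nu=K+1$, $n=sN$ and $\lambda=h\sigma/N$. The first two terms in parentheses in (E3) are
$$
\ll N^{-(1-\beta)/(K(K+1))}\le N^{-\beta}
$$
by (4.1). The third is $(hT)^{-1/\kappa_1}$. By (4.4), replacing $\varphi(j)$ by $\phi_j$ changes the exponential sum by $O(h)=O(N^{1-\beta})$. Now (E1) proves (4.6).

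*Step 4: combining the estimates.* Let $\mu=\min(1,T^{-1/\kappa_1},\tau^{1/\kappa_2})$. The trivial bound, (4.6) and Lemma 4.8 together give $S_J\ll N^{1+\varepsilon}(N^{-\beta}+s\mu)$. By (4.2) and (4.5),
$$
(s\mu)^{K+m}\le s^{K+m}\mu^{\kappa_1}\mu^{\kappa_2}\le s^{K+m}\tau/T\ll N^{-K}.
$$
Thus $s\mu\ll N^{-\beta}$. Summing over the $O(\log N)$ intervals finishes the proof. $\square$

By Example 4.3, an offset of Roth type gains a power of $N$ for every analytic zero-terminated path. For Example 4.4, with $K=2$ and $m=19$, it gives $O(N^{-2-2/21+\varepsilon})$ in every dimension.

### 4.3. The exact exponent for harmonic frames.

**Theorem 4.10.** *Let $f$ be the terminated harmonic path of dimension $d\ge2K^3+3$, and let $m=2\lceil d/2\rceil$. For all sufficiently large $N$,*
$$
\inf_{\gamma,\mathbf u}\mathcal E_N(\gamma,\mathbf u)\gg N^{-K-\frac K{K+m}}.
$$
*If $\gamma$ is of Roth type, then for every initial state,*
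$$
\mathcal E_N(\gamma,\mathbf u)\ll N^{-K-\frac K{K+m}+\varepsilon}.
$$

*Proof.* The upper bound follows from Proposition 4.6 and Theorem 4.9. For the lower bound, we construct an input for which one harmonic of the sawtooth is coherent over about $N^{1-\beta}$ samples. We then isolate this contribution by averaging over nearby inputs. All constants are independent of $\gamma$ and $\mathbf u$.

*Step 1: perturbations.* Take $t_0$ and $g_*=g_{x_*}$ from Proposition 4.6, and let $j_0=\lfloor Nt_0\rfloor$. Let $W$ be the space of trigonometric polynomials of degree at most $k$ that are divisible by $\sin^{2K}(\pi t)$.

For $G\in W$ we have $G^{(K)}\in V$. Let $x_G$ be the vector with this coordinate function. Comparing iterated sums with iterated integrals gives
$$
\Delta^l\langle x_G,\Phi_j\rangle=N^{K-l}\big(G^{(l)}(j/N)+O(\|x_G\|/N)\big),\qquad0\le l<K. \tag{4.7}
$$
By Hermite interpolation, the values $G^{(l)}(t_0)$, $0\le l\le2k-2K$, are coordinates on $W$. Here
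$$
2k-2K\ge m-K-2\ge2K.
$$
In particular, $G^{(2K)}(t_0)$ can be nonzero, so $f^{(K)}(t_0)\ne0$.

*Step 2: a resonant input.* Fix a positive integer $\ell\ge3\|x_*\|/R$. Choose $c\in\gamma+\ell^{-1}\mathbb Z$ with $|c|\le1/\ell$.

Let $W_0\subset W$ be defined by $G^{(l)}(t_0)=0$ for $K\le l\le2k-2K$. By (4.7), the linear maps
$$
W_0\to\mathbb R^K,\qquad G\mapsto\big(N^{l-K}\Delta^l\langle x_G,\Phi_{j_0}\rangle\big)_{0\le l<K}
$$
converge to an isomorphism. Moving each $\Delta^l\phi_{j_0}(cx_*)$ to a nearest integer requires a target vector of norm $O(1/N)$. Hence there is $G\in W_0$ with $\|x_G\|\ll1/N$ such that $x_0=cx_*+x_G$ satisfies
$$
\|x_0\|\le R/2,\qquad\Delta^l\phi_{j_0}(x_0)\in\mathbb Z\quad(0\le l<K).
$$

The function $G^{(K)}$ vanishes to order at least $m-2K-1$ at $t_0$. For $|t-t_0|\le N^{-\beta}$, (4.1) therefore gives
$$
g_{x_0}(t)=c+O(N^{-m\beta})+O(N^{-1-(m-2K-1)\beta})=c+O(N^{-m\beta}).
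$$
Thus the sequence $\ell\phi_j(x_0)$ is integral at $j_0-K+1,\dots,j_0$, and its $K$th differences near $j_0$ are within $O(N^{-m\beta})$ of the integer $\ell(c-\gamma)$. The corresponding polynomial in Lemma 2.2 is integer-valued. Using $m\beta=K(1-\beta)$, we obtain
$$
\operatorname{dist}(\ell\phi_j(x_0),\mathbb Z)\ll\Big(\frac{|j-j_0|}{N^{1-\beta}}\Big)^K\qquad\big(|j-j_0|\le\tfrac12N^{1-\beta}\big). \tag{4.8}
$$

*Step 3: isolating the resonance.* The components of
$$
Y(t)=\sin^{2K}(\pi t)\,(1,\cos2\pi t,\sin2\pi t)
$$
belong to $W$. Put $\rho=\delta N^{-\beta}$, where the small constant $\delta>0$ will be chosen below. For $\xi\in\mathbb R^3$, let $x(\xi)=x_0+\rho^{-1}N^{-K}x_{\xi\cdot Y}$. By (4.7),
$$
\phi_j(x(\xi))=\phi_j(x_0)+\xi\cdot Y_j/\rho,\qquad Y_j=Y(j/N)+O(1/N).
$$
Choose a Schwartz function $\chi$ whose transform $\hat\chi(\zeta)=\int\chi(\xi)e(\xi\cdot\zeta)\,d\xi$ is nonnegative, equals $1$ for $|\zeta|\le\frac12$, and vanishes for $|\zeta|\ge1$. Define
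$$
I_j=\int\psi(\phi_j(x(\xi)))\,e\big(-\ell\,\xi\cdot Y(t_0)/\rho\big)\chi(\xi)\,d\xi.
$$
Always $I_j=O(1)$. The Fourier series of $\psi$ converges boundedly almost everywhere, and its coefficients satisfy $|\hat\psi(h)|=1/(2\pi|h|)$ for $h\neq0$. Hence, when $Y_j\ne0$,
$$
I_j=\sum_{h\ne0}\hat\psi(h)\,e(h\phi_j(x_0))\,\hat\chi\Big(\frac{hY_j-\ell Y(t_0)}\rho\Big). \tag{4.9}
$$

There are $O(N^{1-1/(4K)})$ indices with $\sin^{2K}(\pi j/N)<N^{-1/2}$. By (4.1), their total contribution is $o(N^{1-\beta})$.

For any other index, $|Y_j|\gg N^{-1/2}$. A nonzero term of (4.9) then has $|h|\ll N^{1/2}$, and so
$$
|hY(j/N)-\ell Y(t_0)|\le\rho+O(N^{-1/2})\le2\rho.
$$
Dividing the last two components by the first gives $e(j/N)=e(t_0)+O(\rho)$. Hence $|j/N-t_0|\ll\rho$, and the first component then forces $h=\ell$. The implied constants do not depend on $\delta$.

By (4.8), we can fix $\delta$ so small that $\operatorname{Re}e(\ell\phi_j(x_0))\ge\frac12$ in every surviving term. For these indices, the weights
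$$
\omega_j=\langle f^{(K)}(j/N),f^{(K)}(t_0)\rangle
$$
are at least $\frac12\|f^{(K)}(t_0)\|^2$. Moreover, the factor $\hat\chi$ with $h=\ell$ equals $1$ for $\gg\rho N$ indices near $j_0$. It follows that
$$
\Big|\sum_{j=1}^N\omega_jI_j\Big|\gg N^{1-\beta}. \tag{4.10}
$$

*Step 4: conclusion.* Put $Z(x)=\sum_j\omega_j\psi(\phi_j(x))$, so that $Z\ll N$ everywhere. The left side of (4.10) is at most $\int|Z(x(\xi))\chi(\xi)|\,d\xi$. If $\|x(\xi)\|>R$, then $|\xi|\gg N^{K-\beta}$, and the rapid decay of $\chi$ bounds this part of the integral by $O(1)$. Therefore
$$
\sup_{\|x\|\le R}|Z(x)|\gg N^{1-\beta}.
$$
Taking the inner product of (2.2) with $f^{(K)}(t_0)$ proves the lower bound. $\square$

*Remark 4.11.* For $d<2K^3+3$, Theorem 4.9 still gives a power saving, but we do not determine the exact exponent.

## 5. RANDOM OFFSETS AND INITIAL STATES

Theorem 4.10 shows that the gain for harmonic frames tends to zero as the dimension grows. We now avoid this by making each state variable depend on only a few coordinates of $x$.

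**Definition 5.1.** A frame path has **local rank at most $r$** if, for every $N\in\mathbb U$, the set $\{1,\dots,N\}$ splits into at most $d$ intervals, on each of which the vectors $\Phi_j$ span a space of dimension at most $r$.

Every path has local rank at most $d$.

*Example 5.2 (The Signed Basis Repetition).* Let $\omega(t)=\sin^{K+1}(\pi t)$ on $[0,1]$, and $\omega=0$ elsewhere. Put
$$
b(t)=\sum_{i=0}^K(-1)^i\binom Ki\omega(t-i),\qquad f(t)=\sum_{i=1}^db\big((K+1)(dt-i+1)\big)\mathbf e_i.
$$
Let $N=Md(K+1)$ with $M>K+1$. The sampled coordinates have disjoint supports and equal norms. Also $\sum_j\omega(j/M)^2=M\int\omega^2$, because $\sin^{2K+2}(\pi t)$ has degree $K+1<M$. Thus $f$ is a frame path. It is terminated at both ends, and $f^{(K)}$ is Lipschitz.

With $\mathsf S$ denoting the shift, the first coordinate of $\{f_j\}$ is $(I-\mathsf S^M)^K$ applied to $\{\omega(j/M)\}$. The first coordinate of $\{\Phi_j\}$ is therefore $(I+\mathsf S+\dots+\mathsf S^{M-1})^K$ applied to the same sequence, and is supported in $1\le j<N/d$. The other coordinates are its translates by multiples of $N/d$. Hence $f$ has local rank one.

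**Theorem 5.3.** *Let $f$ be a frame path terminated at both ends to order $K$, with $f^{(K)}$ Lipschitz and local rank at most $r\le K/2$. Choose $\gamma\in[0,1)$ and $\mathbf u\in(-\frac12,\frac12]^K$ independently and uniformly. Then*
$$
N^{-K-1/2}\ll\big(\mathbb E\,\mathcal E_N(\gamma,\mathbf u)^2\big)^{1/2}\ll N^{-K-\eta+\varepsilon},\qquad\eta=\frac{K(K+1-2r)}{2(K^2+K+r)}.
$$

*Proof.* Newton's formula gives $p(j)=\sum_{l=0}^K\alpha_l\binom{j+l-1}l$, where $\alpha_l=\Delta^lp(0)$. The vector $(\alpha_l)$ is a unimodular integer transform of $(\mathbf u,\gamma)$, so it is uniformly distributed modulo $\mathbb Z^{K+1}$.

For the lower bound, take $x=0$. The variables $u_j=\psi(p(j))$ are then uniform and pairwise independent. By (2.1) and (2.4),
$$
\mathbb E\|\tilde x\|^2=\frac1{12C^2N^2}\sum_j\|w_j\|^2\gg N^{-2K-1},
$$
since termination rules out $f^{(K)}\equiv0$.

For the upper bound, let $\kappa=K(K+1)$. For $h\ge1$ and deterministic coefficients $a_j=O(1)$, orthogonality and (E4) give
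$$
\mathbb E\Big|\sum_{j=1}^Na_je(hp(j))\Big|^\kappa\ll N^{\kappa/2+\varepsilon}. \tag{5.1}
$$
Let $I$ be a subinterval of one of the intervals in Definition 5.1. The sum $F_h=\sum_{j\in I}e(h\phi_j(x))$ depends on $x$ only through at most $r$ orthonormal coordinates, so we regard it as a function of $y\in[-R,R]^r$.

Put $\Omega=hN^K$, and divide this cube into cubes of side comparable to $1/\Omega$. On the unit cube, $\sup|F|\le\sum_{A\subset\{1,\dots,r\}}\int|\partial_AF|$, where $\partial_A=\prod_{i\in A}\partial_i$. Rescaling this inequality and applying Hölder's inequality gives
$$
\sup_y|F_h|^\kappa\ll\Omega^r\sum_A\int_{[-R,R]^r}\big|\Omega^{-|A|}\partial_AF_h\big|^\kappa\,dy.
$$
For each $y$, the function $\Omega^{-|A|}\partial_AF_h$ is a sum of the form in (5.1). Hence
$$
\big\|\sup_y|F_h|\big\|_{L^\kappa}\ll(hN^K)^{r/\kappa}N^{1/2+\varepsilon}.
$$
Apply (E1) with $H=\lfloor N^\eta\rfloor$, and add the at most $d$ intervals that make up $\{1,\dots,n\}$. Uniformly in $n\le N$,
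$$
\big\|\sup_{\|x\|\le R}|S_n(x)|\big\|_{L^\kappa}\ll N^{1-\eta}+N^{\frac12+\frac{r(K+\eta)}\kappa+\varepsilon}\ll N^{1-\eta+\varepsilon},
$$
by the definition of $\eta$. Now (2.3) and Minkowski's inequality give the upper bound in $L^\kappa$, and therefore in $L^2$. $\square$

**Corollary 5.4.** *Let $K\ge2$, and let $f$ be the signed basis repetition in any dimension. Then*
$$
\big(\mathbb E\,\mathcal E_N(\gamma,\mathbf u)^2\big)^{1/2}\ll N^{-K-\frac12+\frac1K}.
$$
*For almost every fixed pair $(\gamma,\mathbf u)$, we have $\mathcal E_N(\gamma,\mathbf u)\le N^{-K-\frac12+\frac1K}$ for all sufficiently large $N$ of the form $2^id(K+1)$.*

*Proof.* For $r=1$,
$$
\frac12-\eta=\frac{2K+1}{2(K^2+K+1)}<\frac1K.
$$
This gives the first claim. Since the inequality is strict, Chebyshev's inequality and the Borel–Cantelli lemma give the second. $\square$
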